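# Momentum Makes Nearly Optimal Progress in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast momentum descends two non-convex Gaussian random functions: the one with squared exponential covariance, and the pure spherical $p$-spin model with $p\ge3$. Consider Nesterov's method with momentum $1-\gamma_n$ and polynomially small gradient noise. After $n$ steps its cost exceeds the threshold value by $(\gamma_n/n)^{2/3}$, up to logarithmic factors in both directions. This law holds down to friction $\gamma_n\approx n^{-1/2}$, where it gives the rate $1/n$. No first order algorithm has a better exponent. The bounds hold with high probability in finite dimension $N$, simultaneously for polynomially many steps.

## 1 Introduction

We compute the scaling laws of cost curves on non-convex random landscapes and identify a standard optimizer with the best possible exponent.

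Benning and Döring (2026) proved that gradient span algorithms make **predictable progress** on an isotropic Gaussian random function $\mathbf f_N$. For every fixed $n$, the cost $\mathbf f_N(X_n)$ converges to a number $\mathfrak f_n$ as the dimension $N$ grows. Their recursion for $\mathfrak f_n$ does not show how this number depends on $n$ or on the optimizer. They name bounds on $\mathfrak f_n$, and the search for a best optimizer, as the most useful and most difficult extension of their work. They also ask whether $n$ may grow with $N$.

We address both questions for the squared exponential covariance, which is the model in their simulations, and for pure spin glasses. Each model has a threshold value $-E_*$ that first order algorithms can approach but not pass on the time scales considered here. Informally, the result is the following.

> **With momentum $1-\gamma_n$, the excess cost $\mathbf f_N(X_n)+E_*$ is of order $(\gamma_n/n)^{2/3}$, up to logarithms, for polynomially many steps. Constant momentum gives $n^{-2/3}$. Friction $\gamma_n\approx n^{-1/2}$ gives the optimal rate $n^{-1}$.**

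The precise statement is Theorem 6. It requires a small step size, a warm-up without momentum, and gradient noise, which may decay like an arbitrarily high power of $n$.

**Related work.** Average-case rates and optimal momentum methods are known for **random quadratic functions** (Pedregosa and Scieur, 2020; Paquette et al., 2022). There the iterates are polynomials in one fixed matrix. In our models the Hessian keeps changing, and this change determines the exponent.

In **statistical mechanics**, the limiting dynamics of the $p$-spin model go back to Crisanti et al. (1993) and Cugliandolo and Kurchan (1993). Ben Arous et al. (2006) proved these equations on bounded time intervals. Sellke (2024) proved that low temperature Langevin dynamics reaches the threshold energy of Auffinger et al. (2013), without a rate. For gradient flow, Folena and Zamponi (2023) conjectured the exponent $2/3$ from numerical solutions with $p=3$. This agrees with the case $\gamma_n=1$ of our law. Our main concern is how momentum changes the exponent.

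The threshold is also reached by algorithms designed for these landscapes (Subag, 2021; El Alaoui et al., 2021), and Lipschitz algorithms cannot pass it (Huang and Sellke, 2022). Growing time horizons have been treated for approximate message passing in estimation problems (Rush and Venkataramanan, 2018; Li and Wei, 2022).

In **worst-case optimization**, momentum speeds up the search for approximately stationary points (Carmon et al., 2017; Jin et al., 2018). Those results do not identify the cost that is reached. From Jin et al. we borrow the use of a small perturbation, the energy function, and the principle that a run either loses energy or stays localized.

The representation in Section 4.2 combines the conditioning of Benning and Döring with a basis of trees. It is close in spirit to the orthogonalization of Montanari and Wu (2022) and the tree diagrams of Jones and Pesenti (2024).

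**Organisation of the article.** Section 2 states the results and Section 3 explains the exponents informally. Section 4 contains a sketch of the proof followed by the details. Section 5 lists the limitations. Two technical proofs are in the appendices.

## 2 Setting and main results

### 2.1 The class of optimization algorithms

The domain is either $\mathbb R^N$ or a centered sphere. On the sphere, $\Pi$ is the radial projection and $\nabla\mathbf f_N$ is the tangential gradient. On $\mathbb R^N$, $\Pi$ is the identity. A *first order algorithm* is any rule that selects $X_n$ in the domain measurably from the values and gradients at $X_0,\dots,X_{n-1}$ and from independent randomness.

**Definition 1 (Perturbed Nesterov method).** Fix a step size $h>0$ and a number $q\ge3$, and let $\sigma_n=(n+1)^{-q}$. Given frictions $\gamma_n\in(0,1]$, put $\beta_n=1-\gamma_n$, $Z_0=X_0$ and
$$
\begin{aligned}
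Z_{n+1}&=\Pi\bigl(X_n-h(\nabla\mathbf f_N(X_n)+\sigma_n\xi_n)\bigr),\\
X_{n+1}&=\Pi\bigl(Z_{n+1}+\beta_{n+1}(Z_{n+1}-Z_n)\bigr).
\end{aligned}
$$
The $\xi_n$ are independent $\mathcal N(0,\mathbb I/N)$ vectors. On the sphere, $\xi_n$ is projected to the tangent space at $X_n$.

Without noise this is the method of Nesterov (1983), which is a gradient span algorithm. For $\gamma_n=1$ it is gradient descent.

**Definition 2 (Admissible friction).** The intervals $[2^i,2^{i+1})$ are called *epochs*. A sequence $(\gamma_n)$ is *admissible with warm-up $n_0$* if

- it is non-increasing, constant on each epoch, and satisfies $\gamma_{2n}\ge\gamma_n/2$;
- $\gamma_n=1$ for $n\le n_0$, and $\gamma_n\ge n^{-1/2}(\log n)^3$ for $n\ge n_0$.

**Remark 3 (Examples).** For large $n_0$ there are admissible sequences with $\gamma_n\asymp n^{-a}$ for each $a\in[0,\frac12)$, and with $\gamma_n\asymp n^{-1/2}(\log n)^3$. Any constant momentum $\beta<1$ can be reached after finitely many epochs.

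### 2.2 The class of random functions

**Definition 4 (Models).** The centered Gaussian random function $\mathbf f_N$ is one of the following.

1. **Squared exponential.** The domain is $\mathbb R^N$ and
$$\mathsf{Cov}(\mathbf f_N(x),\mathbf f_N(y))=\tfrac1N e^{-\|x-y\|^2/2}.$$
We set $d=\infty$ and $E_*=2$. By stationarity we may take $X_0=0$.

2. **Pure $p$-spin**, with $p\ge3$ and $d=p-1$. The domain is $\{\|x\|^2=d\}$ and
$$\mathsf{Cov}(\mathbf f_N(x),\mathbf f_N(y))=\tfrac1N\,\tfrac dp\bigl(\tfrac{\langle x,y\rangle}d\bigr)^p.$$
We set $E_*=2d/p$. The point $X_0$ is independent of $\mathbf f_N$.

This normalization lets one proof cover both models. After rescaling the second model to variance $1/N$, the threshold takes its usual form $2\sqrt{(p-1)/p}$. In neither model is $-E_*$ the global minimum.

### 2.3 Main result: the scaling law of the cost curve

We begin with the special case of power law friction. "With high probability" means with probability tending to one as $N\to\infty$.

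**Corollary 5 (Acceleration).** In the setting of Theorem 6, the following holds with high probability for all $n_0\le n\le N^b$.

1. If $\gamma_n\asymp n^{-a}$ with $0\le a<\frac12$, then $\mathbf f_N(X_n)+E_*$ equals $n^{-2(1+a)/3}$ up to a factor $O((\log n)^2)$ in either direction.
2. If $\gamma_n\asymp n^{-1/2}(\log n)^3$, then $\mathbf f_N(X_n)+E_*=O\bigl((\log n)^4/n\bigr)$.

*Proof.* Insert $\gamma_n$ into (1). ∎

**Theorem 6 (Scaling law).** For each model there is $h_0>0$ with the following property. For every $h\in(0,h_0]$ and $q\ge3$ there are $n_0$ and $b,c,C>0$ such that, for every admissible friction with warm-up $n_0$, the perturbed Nesterov method satisfies with high probability
$$
\frac{c}{(\log n)^2}\Bigl(\frac{\gamma_n}n\Bigr)^{2/3}
\le\mathbf f_N(X_n)+E_*\le
C(\log n)^2\Bigl(\frac{\gamma_n}n\Bigr)^{2/3}
\quad\text{for all } n_0\le n\le N^b.\tag{1}
$$
For the squared exponential model one can take $h_0=1/22$.

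The next benchmark shows that the second case of Corollary 5 is optimal up to the logarithm.

**Proposition 7 (No algorithm is faster).** For each model there is $c>0$ such that every first order algorithm satisfies, with high probability, $\mathbf f_N(X_n)+E_*\ge c/n$ for all $1\le n\le N^{1/10}$.

Theorem 6 also extends predictable progress to a growing time horizon.

**Corollary 8 (Predictable progress for polynomially many steps).** In the setting of Theorem 6 there are deterministic numbers $\mathfrak f_n$ such that
$$\max_{n\le N^b}|\mathbf f_N(X_n)-\mathfrak f_n|\to0\quad\text{in probability.}$$

## 3 A discussion of the exponents

This section is heuristic and is not used in the proofs.

At excess cost $\Delta$, the bulk of the Hessian spectrum is a semicircle whose lower edge is negative and of order $\Delta$. If $\gamma\gg\sqrt\Delta$, the momentum method amplifies these unstable directions in about $\gamma/\Delta$ steps.

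For a worst-case function with Lipschitz Hessian, this curvature can disappear after a distance $\Delta$. One escape then gains only $\Delta^3$. In our models, moving a distance $s$ essentially mixes the Hessian with an independent random matrix of relative size $s$. The eigenspace within $\Delta$ of the edge survives until $s^2\approx\sqrt\Delta$. One escape therefore gains $\Delta s^2\approx\Delta^{3/2}$, which suggests
$$\frac{d\Delta}{dn}\approx-\frac{\Delta^{5/2}}\gamma,\qquad\text{that is,}\qquad\Delta\approx\Bigl(\frac\gamma n\Bigr)^{2/3}.$$

Lowering the friction shortens the escape until the critical damping $\gamma\approx\sqrt\Delta$ is reached. At that point $\gamma\approx n^{-1/2}$ and $\Delta\approx1/n$. This friction is much larger than the value $3/n$ used in convex optimization.

## 4 Proof of Theorem 6

The constants $c,C>0$ depend only on the model, $h$ and $q$, and may change from line to line. Matrix norms are operator norms, and $\circ$ is the entrywise product.

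We use two classical facts due to Schur (Horn and Johnson, 1991, Chapter 5). Let $\Gamma$ be a correlation matrix, meaning positive semidefinite with unit diagonal. Then $\|\Gamma\circ X\|\le\|X\|$ for every $X$, and $\lambda_{\min}(\Gamma\circ X)\ge\lambda_{\min}(X)$ for symmetric $X$.

### 4.1 Sketch of the proof

**Idea 1: Progress requires height.** Up to small errors, the algorithm runs on a deterministic function whose coordinates are indexed by trees. Each gradient evaluation raises the available height by one. A point of height $j$ has excess cost at least $c/j$.

**Idea 2: A run cannot stay quiet.** Let $R_{kl}$ be the response at time $k$ to the noise at time $l$. The noise is only polynomially small, so $R$ is polynomially bounded. This bound also keeps the errors in the equation for $R$ small over a polynomial horizon. On a window where the run barely moves, we solve that equation approximately and find exponential growth. Every sufficiently long window must therefore dissipate energy. This gives the upper bound.

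**Idea 3: Friction limits the growth of the height.** The same matrix $R$ transports mass from one height to the next. We cut time into quiet blocks and show that $R$ is a strict contraction in a weighted norm. This bounds the effective height, and Idea 1 gives the lower bound.

### 4.2 A deterministic function on trees

Let $\mathcal T_0=\{-1,0,1,\dots\}$ be a set of *atoms*. Let $\mathcal T_{j+1}$ consist of the atoms and all finite multisets of elements of $\mathcal T_j$. A multiset can be pictured as a rooted tree whose subtrees are its elements.

Put $\mathbb H=\ell^2(\bigcup_j\mathcal T_j)$. The unit vectors of the atoms are $e_{-1},e_0,e_1,\dots$. Let $P_{\le j}$ be the projection to $\ell^2(\mathcal T_j)$ and let $P_{>j}=\mathbb I-P_{\le j}$. The domain in $\mathbb H$ is the whole space or the sphere $\|x\|^2=d$, according to the model.

For a multiset $\alpha$ we use the multi-index notation $x^\alpha$, $\alpha!$ and $|\alpha|$. Define $\varphi(x)\in\mathbb H$ to vanish on the atoms, and set, in the two models respectively,
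$$
\varphi(x)_\alpha=e^{-\|x\|^2/2}\frac{x^\alpha}{\sqrt{\alpha!}},
\qquad
\varphi(x)_\alpha=\mathbf 1_{|\alpha|=d}\sqrt{\frac{d!}{d^d}}\,\frac{x^\alpha}{\sqrt{\alpha!}}.
$$
The kernel $K(x,y)=\langle\varphi(x),\varphi(y)\rangle$ then equals $e^{-\|x-y\|^2/2}$ or $(\langle x,y\rangle/d)^d$. Define
$$F(x)=\langle x,\varphi(x)\rangle,\qquad\Phi(x)=E_*-F(\Pi x),\qquad G=-\nabla\Phi .$$
Let $\kappa(r)=e^{-r}$ or $\kappa(r)=(1-r/d)^d$. For $x$ in the domain and $r_j=\|P_{>j}x\|^2$, summing over multisets of elements of $\mathcal T_j$ gives
$$\|P_{\le j+1}\varphi(x)\|^2=\kappa(r_j),\qquad\|P_{>j+1}\varphi(x)\|^2=1-\kappa(r_j)\le r_j.\tag{2}$$

**Lemma 9 (Progress requires height).** On the domain, $|F|\le E_*$. If $\|P_{>j}x\|\le1$ for some $j\ge1$, then $\Phi(x)\ge c/j$.

*Proof.* The function $w=\sqrt{-\kappa'}$ decreases to $w(d)=0$, and $\int_0^dw=E_*$. Put $r_{-1}=d$. On the coordinates $\mathcal T_{i+1}\setminus\mathcal T_i$, the squared norm of $x$ is $r_i-r_{i+1}$. By (2), that of $\varphi(x)$ is
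$$\int_{r_i}^{r_{i-1}}w^2\le w(r_i)\int_{r_i}^{r_{i-1}}w .$$
Cauchy–Schwarz and $\sqrt{st}\le(s+t)/2$ yield
$$
|F(x)|\le\frac12\sum_{i\ge0}\Bigl[w(r_i)(r_i-r_{i+1})+\int_{r_i}^{r_{i-1}}w\Bigr]
=E_*-\frac12\sum_{i\ge-1}\int_{r_{i+1}}^{r_i}\bigl(w(r)-w(r_i)\bigr)\,dr .
$$
The integrands are non-negative. If $r_j\le1$, the first $j+1$ intervals cover $[1,\frac32]$, where $w'\le-c$. Their intersections with $[1,\frac32]$ have lengths $t_i$ summing to $\frac12$. The last sum is therefore at least $c\sum t_i^2\ge c/j$. ∎

**Lemma 10 (Smoothness).** The function $\Phi$ and its first four derivatives are bounded, and
$$\|\nabla\Phi\|\le C\sqrt\Phi,\qquad\nabla^2\Phi\succeq-C\sqrt\Phi\,\mathbb I.\tag{3}$$
In the spherical model this holds on $\{\|x\|\ge1\}$.

*Proof.* In the spherical model $F$ is a continuous homogeneous polynomial, so the derivatives of $\Phi$ are bounded on $\{\|x\|\ge\frac12\}$. In the other model $F$ extends holomorphically. Replacing each coordinate of $x+\mathrm iy$ by its modulus and using Lemma 9 gives $|F(x+\mathrm iy)|\le2e^{\|y\|^2}$. Cauchy's estimates bound the derivatives, and in particular $\|\nabla^2\Phi\|\le4e$.

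Since $\Phi\ge0$, Taylor's formula gives, for unit vectors $u$ and $|t|\le\frac12$,
$$0\le\Phi+t\langle\nabla\Phi,u\rangle+Ct^2,\qquad0\le2\Phi+t^2\nabla^2\Phi[u,u]+Ct^4 .$$
Take $t=\pm c\Phi^{1/2}$ in the first inequality and $t=c\Phi^{1/4}$ in the second. ∎

We choose $h_0\le\frac14$ with $h_0\sup\|\nabla^2\Phi\|\le\frac12$.

Next we compute $G$. Let $\Gamma(x,y)$ be $e^{-\|x-y\|^2/2}$ or $(\langle x,y\rangle/d)^{d-1}$. On the domain this kernel produces correlation matrices, and
$$0\le1-\Gamma(x,y)\le\tfrac12\|x-y\|^2.\tag{4}$$
Suppose $x$ and the $x_l$ lie in the domain and $x-\sum_lt_l\varphi(x_l)$ is a combination of atoms. Then $\langle x,\varphi(y)\rangle=\sum_lt_lK(x_l,y)$ for all $y$. The product rule gives
$$
G(x)=\varphi(x)+\sum_lt_l\Gamma(x,x_l)\,x_l-\mu(x)\,x,
\qquad\mu=\frac{2F}{E_*}=2-\frac{2\Phi}{E_*}\in[-2,2].\tag{5}
$$
In the first model the last term comes from $\sum_lt_lK(x_l,x)=F(x)$. On the sphere it is the tangential projection, by Euler's identity $\langle x,\nabla F\rangle=pF$.

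The following proposition, proved in Appendix A, transfers a run from $\mathbb R^N$ to $\mathbb H$.

**Proposition 11 (Transfer).** Let a first order algorithm select $X_0,\dots,X_n$ with $n\le N^{1/10}$. There are random subspaces $V_0\subset V_0'\subset V_1\subset\dots\subset V_n'$ of $\mathbb R^N$ and a linear isometry $\iota:V_n'\to\mathbb H$ with the following properties, where $x_k=\iota X_k$ and $\eta_k=\varphi(x_k)$.

1. $V_0=\mathbb RX_0$ and $V_{k+1}=V_k'+\mathbb RX_{k+1}$. The space $V_k'$ is determined by the evaluations up to time $k$, contains $\nabla\mathbf f_N(X_k)$, and satisfies $\iota V_k'=\iota V_k+\mathbb R\eta_k$.
2. $\iota X_0=\|X_0\|e_{-1}$. The component of $X_{k+1}$ orthogonal to $V_k'$ is mapped to a non-negative multiple of $e_k$.
3. With high probability, for all $k\le n$,
$$|\mathbf f_N(X_k)+F(x_k)|+\|\iota\nabla\mathbf f_N(X_k)+G(x_k)\|\le N^{-1/3}.$$

*Proof of Proposition 7.* The point $x_k$ is a combination of atoms and of $\eta_0,\dots,\eta_{k-1}$. By (2) and induction, $P_{>k}x_k=0$. Apply Lemma 9 and property 3. ∎

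We now state a deterministic version of Theorem 6.

**Definition 12 (Perturbed run).** A *perturbed run* of length $n_*$ and precision $q'$ starts at $x_0=z_0=\|X_0\|e_{-1}$ and satisfies, for $k\le n_*$,
$$z_{k+1}=\Pi(x_k+hg_k),\qquad x_{k+1}=\Pi(z_{k+1}+\beta_{k+1}v_{k+1}),\qquad v_{k+1}=z_{k+1}-z_k,$$
with $v_0=0$. Here $g_k=G(x_k)+\sigma_ke_k+\mathrm{err}_k$ is tangent to the domain at $x_k$. Writing $\eta_l=\varphi(x_l)$, we require
$$\mathrm{err}_k\in\operatorname{span}\{x_0,\eta_0,\dots,\eta_k,e_0,\dots,e_k\},\qquad\|\mathrm{err}_k\|\le n_*^{-q'} .$$

**Theorem 13 (Deterministic scaling law).** There are $n_0$ and $q'$ such that the following holds for all large $n_*$. Every perturbed run whose friction is admissible with warm-up $n_0$ satisfies, for $n_0\le n\le n_*/2$,
$$\frac{c\,\Delta_n}{(\log n)^4}\le\Phi(x_n)\le C\Delta_n,\qquad\Delta_n:=\Bigl(\frac{\gamma_n}n\Bigr)^{2/3}(\log n)^2 .$$

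*Proof of Theorem 6 and Corollary 8.* Apply Proposition 11 to the perturbed Nesterov method. The Gaussian vector defining $\xi_k$ is independent of $V_k'$, which has dimension at most $2k+2$. By induction $Z_k\in V_k$, and the component of $X_{k+1}$ orthogonal to $V_k'$ is a positive multiple of that of $-\xi_k$. Gaussian concentration gives, with high probability, $\|\iota\xi_k+e_k\|\le N^{-1/3}$ for all $k$.

The image of the algorithm under $\iota$ is thus a perturbed run with errors at most $2N^{-1/3}$. Take $n_*=\lceil2N^b\rceil$ with $b=\min\{\frac1{11},\frac1{4q'}\}$. The lower bound in Theorem 13 is at least $c/n$, which is much larger than $N^{-1/3}$. This proves (1).

Let $\mathfrak f_n$ be the value of $-F$ at step $n$ of the run with $\mathrm{err}_k=0$. For fixed $n$, continuity of the recursion gives $\mathbf f_N(X_n)\to\mathfrak f_n$ in probability. For $n_0\le n\le N^b$, both numbers lie within $C\Delta_n$ of $-E_*$ with high probability. Since $\Delta_n\to0$, the convergence is uniform. ∎

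The remainder of this section proves Theorem 13.

### 4.3 Dissipation of energy

For an interval of indices $I$, define
$$s_k=\|v_k\|^2+\|g_k\|^2,\qquad D(I)=\sum_{k\in I}s_k .$$
With a large constant $C_1$, define the energy
$$H_k=\Phi(z_k)+\frac{\|v_k\|^2}{2h}+C_1\sum_{l\ge k}\sigma_l .$$

On the sphere, $\Pi$ is only applied outside the open ball, where it is a contraction. In both models, therefore,
$$
\|x_k-z_k\|\le\beta_k\|v_k\|,\qquad
\|z_{k+1}-x_k\|\le h\|g_k\|,\qquad
\|v_{k+1}\|\le\|x_k+hg_k-z_k\| .\tag{6}
$$

**Lemma 14 (Dissipation).** There is $c_0>0$ such that, if $\gamma_k=1$ or $H_k\le c_0\gamma_k^2$, then
$$
H_k-H_{k+1}\ge c\gamma_ks_k,\qquad
\Phi(x_k)\le CH_k,\qquad
|\Phi(x_k)-H_k|\le Cs_k+C(k+1)^{-2}.\tag{7}
$$

*Proof.* If $\gamma_k=1$, then $x_k=z_k$. Otherwise the segment $[z_k,x_k]$ is short and lies in the region of Lemma 10. By (3) and Taylor's formula at $z_k$, we have $\Phi\le CH_k$ on this segment, which gives the second claim. Taylor's formula at $x_k$ gives the third, since $\|g_k-G(x_k)\|\le2\sigma_k$ and $q\ge3$.

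For the first claim we use the choice of $h_0$, then (6), then (3):
$$
\begin{aligned}
\Phi(z_{k+1})&\le\Phi(x_k)-h\langle G(x_k),g_k\rangle+\tfrac h4\|g_k\|^2,\\
\tfrac1{2h}\|v_{k+1}\|^2&\le\tfrac{\beta_k^2}{2h}\|v_k\|^2+\langle g_k,x_k-z_k\rangle+\tfrac h2\|g_k\|^2,\\
\Phi(x_k)+\langle G(x_k),x_k-z_k\rangle&\le\Phi(z_k)+C\beta_k^2\sqrt{H_k}\,\|v_k\|^2 .
\end{aligned}
$$
Add these inequalities. Replacing $G(x_k)$ by $g_k$ costs at most $C\sigma_k$, which $C_1$ absorbs. We have $\beta_k^2\le1-\gamma_k$, and $C\beta_k^2\sqrt{H_k}\le\gamma_k/(4h)$ for small $c_0$. Hence
$$H_k-H_{k+1}\ge\tfrac{\gamma_k}{4h}\|v_k\|^2+\tfrac h4\|g_k\|^2 .\qquad∎$$

### 4.4 The response matrix

Write the two projections as $z_{k+1}=\nu_k(x_k+hg_k)$ and $x_k=\nu_k'(z_k+\beta_kv_k)$. The scalars $\nu_k,\nu_k'$ lie in $[c,1]$ and differ from $1$ by at most $Cs_k$. In the squared exponential model they equal $1$.

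Let $Q$ be the matrix whose only non-zero entries are
$$Q_{k,k-1}=(1+\beta_k)\nu_k'\nu_{k-1},\qquad Q_{k,k-2}=-\beta_k\nu_k'\nu_{k-2} .$$
Then $x_k=\sum_lQ_{kl}(x_l+hg_l)$ for $k\ge1$. Put $\Gamma_{kl}=\Gamma(x_k,x_l)$, $\mu_k=\mu(x_k)$ and $\mu=\operatorname{diag}(\mu_k)$. We consider the *response equation*
$$R=Q\bigl[(\mathbb I-hM+h\,\Gamma\circ R)R+h\mathbb I\bigr],\tag{8}$$
where $M$ is lower triangular and $Q,R$ are strictly lower triangular.

This equation determines $R$ row by row. It keeps its form when all matrices are restricted to an interval of indices. It also keeps its form when $Q$, $M$ and $R$ are conjugated by the same diagonal matrix.

**Lemma 15 (The response equation holds for polynomial time).** Let $q'$ be large in terms of $q$. There are strictly lower triangular matrices $R,\tilde R$ such that

1. $x_k-\sum_l\tilde R_{kl}\eta_l$ is a combination of atoms;
2. $R$ solves (8) with $M=\mu-\Gamma\circ(\tilde R-R)$;
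3. $|R_{kl}|\le Ck^{q+2}$ and $|\tilde R_{kl}-R_{kl}|\le n_*^{-4}$.

*Proof.* Write $\mathrm{poly}$ for a quantity bounded by a power of $n_*$ whose exponent depends only on $q$. Since $\|g_k\|\le C$, (6) gives $\|x_k\|\le C(k+1)^2$.

Choose lower triangular matrices $A,B$ with
$$\mathrm{err}_k\in\mathbb Rx_0+\sum_{l\le k}(A_{kl}\eta_l+B_{kl}\sigma_le_l).$$
Define $R$ and $\tilde R=R(\mathbb I+A)$ row by row through
$$\bigl[\mathbb I-Q(\mathbb I-h\mu+h\,\Gamma\circ\tilde R)\bigr]R=hQ.\tag{9}$$
This is claim 2. Induction with (5) gives
$$x_k\in\mathbb Rx_0+\sum_{l<k}\bigl(\tilde R_{kl}\eta_l+(R+RB)_{kl}\,\sigma_le_l\bigr),\tag{10}$$
and hence claim 1.

Inner products with $e_l$ show that $|B_{kl}|\le n_*^{-q'}/\sigma_l$ and $|(R+RB)_{kl}|\le Ck^{q+2}$. For large $q'$ it follows in turn that $\|B\|\le\frac12$, $\|R\|\le\mathrm{poly}$ and $\|RB\|\le1$. This proves the bound on $R_{kl}$.

To bound $A$, we show by induction on $k$ that the Gram matrix $K_k$ of $\eta_0,\dots,\eta_k$ satisfies $\lambda_{\min}(K_k)\ge1/\mathrm{poly}$. Row $k$ of $A$ then has norm at most $n_*^{-q'}\mathrm{poly}$, which completes claim 3. The induction step uses only that the earlier rows of $A$ form a matrix of norm at most one. The exponent therefore does not grow with $k$.

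Keep the rows $1,\dots,k$ and the columns $0,\dots,k-1$ of (9). The relevant part of the bracket has norm at most $\mathrm{poly}$. The right side is bidiagonal and has a bounded inverse, because $\beta_l/(1+\beta_l)\le\frac12$. So this square part of $R$ has an inverse of norm at most $\mathrm{poly}$. The atom coordinates in (10) now give, for all $t\in\mathbb R^{k+1}$,
$$\Bigl\|\sum_{l=0}^kt_lx_l\Bigr\|\ge\frac{\|(t_1,\dots,t_k)\|}{\mathrm{poly}} .$$

On the sphere, $t_0$ is then controlled as well, since $\|x_0\|^2=d$. The matrix $(\langle x_i,x_l\rangle/d)$ thus has smallest eigenvalue at least $1/\mathrm{poly}$. So does its entrywise power $K_k$.

In the other model, $t_0$ is controlled by also using $\sum_lt_l$. The matrix $(1+\langle x_i,x_l\rangle)$ thus has smallest eigenvalue at least $1/\mathrm{poly}$. Let $s=1/(1+\max_l\|x_l\|^2)$. The matrix $K_k$ is the entrywise product of a correlation matrix with
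$$
\bigl(e^{-s\|x_i-x_l\|^2/2}\bigr)\succeq S\bigl(1+s\langle x_i,x_l\rangle\bigr)S,
\qquad S=\operatorname{diag}\bigl(e^{-s\|x_l\|^2/2}\bigr)\succeq e^{-1/2}\mathbb I .
$$
The first inequality follows from the exponential series. This completes the induction. ∎

By claim 3, the matrices $\tilde R-R$ and $M-\mu$ have norm at most $2n_*^{-3}$. This remains true after restricting them or multiplying their entries by numbers in $[0,1]$.

**Lemma 16 (Stability).** Let $R$ and $\bar R$ solve (8) with the same correlation matrix $\Gamma$, and with coefficients $(Q,M)$ and $(\bar Q,\bar M)$ respectively. Assume $\|M\|\le3$, $\|\bar R\|\le1-\varepsilon$ and
$$\delta:=\|Q-\bar Q\|+\|M-\bar M\|\le c\varepsilon^2 .$$
Then $\|R-\bar R\|\le C\delta/\varepsilon$.

*Proof.* Put $U=\mathbb I-h\bar M+h\,\Gamma\circ\bar R$ and $W=(\mathbb I-\bar QU)^{-1}$. Then $\bar R=hW\bar Q$, so $W=\mathbb I+h^{-1}\bar RU$ has norm at most $C$. For $X=R-\bar R$, equation (8) is equivalent to
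$$
\begin{aligned}
X={}&\bar R(\Gamma\circ X+\bar M-M)(\bar R+X)\\
&+W(Q-\bar Q)\bigl[\bigl(\mathbb I-hM+h\,\Gamma\circ(\bar R+X)\bigr)(\bar R+X)+h\mathbb I\bigr].
\end{aligned}
$$
If $\|X\|\le\varepsilon$, the right side has norm at most $(1-\varepsilon)\|X\|+C_2\delta$. When $C_2\delta\le\varepsilon^2$, it therefore maps the ball of radius $C_2\delta/\varepsilon$ into itself. Each of its rows depends only on earlier rows of $X$. Iteration from $X=0$ thus reaches the unique solution in finitely many steps, without leaving the ball. ∎

For a run that stands still with $\mu_k=2$, the response is a Toeplitz matrix. With $Q_\beta(\zeta)=1-(1-\zeta)(1-\beta\zeta)$, its generating function solves
$$\rho=Q_\beta\bigl[(1-2h+h\rho)\rho+h\bigr].\tag{11}$$
The next lemma is proved in Appendix B.

**Lemma 17 (Frozen response).** Let $\gamma=1-\beta\in(0,1]$. The power series $\rho(\zeta)=\sum_{t\ge1}\rho_t\zeta^t$ solving (11) is analytic in the unit disc. For all $T,t\ge1$,
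$$
\max_{|\zeta|=e^{-1/T}}|\rho(\zeta)|\le1-c\sqrt{\gamma/T},
\qquad
\Bigl|\rho_t-\sqrt{\tfrac\gamma{4\pi h}}\;t^{-3/2}\Bigr|\le Ct^{-2}.
$$
The same constants work if $h$ is replaced by any $h'\in[h/2,h]$.

**Lemma 18 (Quiet windows).** Let $T\ge3$. Let $I$ be an interval of at most $T+1$ indices inside an epoch with friction $\gamma$, and let $0\le\lambda\le4\gamma^2$. Put $\varepsilon=\sqrt{\gamma/T}$ and
$$\delta=D(I)\bigl(\sqrt{\gamma T}+\log T\bigr)+\max_{k\in I}|\mu_k-2+\lambda|+n_*^{-3}.$$
There are a number $0<r\le e^{-h\lambda/(4\gamma)}$, equal to $e^{-1/T}$ if $\lambda=0$, and a matrix $\bar R$ such that

1. $\|\bar R\|\le1-c\varepsilon$;
2. if $\gamma T\ge C$, then $\bar R_{kl}\ge c\varepsilon/T$ whenever $k-l\ge T/2$;
3. if $\delta\le c\varepsilon^2$, then $\|(r^{k-l}R_{kl})_{k,l\in I}-\bar R\|\le C\delta/\varepsilon$.

*Proof.* We first remove $\lambda$ by rescaling. Let $\zeta_0\in(0,1]$ solve
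$$(1-\zeta_0)(1-\beta\zeta_0)=\frac{h\lambda}{1+h\lambda} .$$
Then $1-\zeta_0\le h\lambda/\gamma\le\gamma$. Hence $1-\beta\zeta_0\le2\gamma$ and $1-\zeta_0\ge h\lambda/(4\gamma)$. Set $r=\zeta_0e^{-1/T}$.

Comparing leading coefficients and the values at $0$ and $1$ shows that
$$(1+h\lambda)Q_\beta(\zeta_0\zeta)=Q_{\beta'}(\zeta),\qquad\beta'=(1+h\lambda)\beta\zeta_0^2 .$$
Since $Q_\beta(\zeta_0)\ge\zeta_0^2$, we have $\beta\zeta_0^2\le\beta'\le\beta$. Thus $\gamma\le1-\beta'\le3\gamma$.

Let $\rho$ solve (11) with parameters $\beta'$ and $h'=h/(1+h\lambda)$. Define the strictly lower triangular matrix $\bar R_{kl}=e^{-(k-l)/T}\rho_{k-l}$. The norm of a Toeplitz matrix is at most the supremum of its symbol, so Lemma 17 gives claims 1 and 2.

Let $\bar Q$ be the Toeplitz matrix with symbol $Q_\beta(r\zeta)$. By construction,
$$\bar R=\bar Q\bigl[\bigl((1-h(2-\lambda))\mathbb I+h\bar R\bigr)\bar R+h\mathbb I\bigr].$$
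This is (8) with $\bar M=(2-\lambda)\mathbb I-(\bar R-\Gamma\circ\bar R)$.

By (4), (6) and Cauchy–Schwarz, $1-\Gamma_{kl}\le C|k-l|D(I)$ for $k,l\in I$. Summing over the diagonals gives
$$\|\bar R-\Gamma\circ\bar R\|\le CD(I)\sum_{t\le T}t|\rho_t|\le CD(I)\bigl(\sqrt{\gamma T}+\log T\bigr).$$
Therefore $(r^{k-l}M_{kl})$ is within $C\delta$ of $\bar M$. The bounds on $\nu_k,\nu_k'$ show that $(r^{k-l}Q_{kl})$ is within $CD(I)$ of $\bar Q$. Lemma 16 gives claim 3. ∎

### 4.5 The upper bound

For all $n$ above a fixed constant $n_1$ we have $\gamma_n\ge n^{-1/2}(\log n)^3$, also during the warm-up. Consequently
$$\frac{(\log n)^4}n\le\Delta_n\le\frac{\gamma_n^2}{(\log n)^2},\qquad\Delta_{2n}\ge4^{-2/3}\Delta_n.\tag{12}$$
After enlarging $n_1$, we prove the following claim.

**Claim.** Let $n\ge n_1$ be a power of two with $2n\le n_*$. If $\gamma_n=1$ or $H_n\le\Delta_n$, then
$$H_{2n}\le\tfrac13\max\{H_n,\Delta_n\}.$$

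The claim implies the upper bound. Indeed, by (12) it gives
$$H_{2n}/\Delta_{2n}\le0.9\max\{H_n/\Delta_n,1\}.$$
During the warm-up, $H_n\le H_0\le C$. We can therefore fix a power of two $n_0$ with $H_{n_0}\le\Delta_{n_0}$. By induction, $H_n\le\Delta_n$ for all later powers of two. Lemma 14 then applies at every step and yields $\Phi(x_k)\le CH_k\le C\Delta_k$.

*Proof of the claim.* Write $\gamma=\gamma_n$. By (12), Lemma 14 applies throughout the epoch $[n,2n)$. Put
$$
\ell=\min\Bigl\{\tfrac13\max\{H_n,\Delta_n\},\ \frac{\gamma^2}{\log n}\Bigr\},\qquad
T=\Bigl\lceil\frac{16(q+5)\,\gamma\log n}{h\ell}\Bigr\rceil,\qquad
\varepsilon=\sqrt{\gamma/T}.
$$
From (12) we obtain
$$\ell\ge\Delta_n/3,\qquad T\le Cn^{2/3},\qquad\gamma T\ge(\log n)^2,\qquad\varepsilon^2\asymp\frac\ell{\log n},\qquad\varepsilon^2\ge\frac1n .$$
Suppose, for a contradiction, that $H_{2n}>\ell$.

*Step 1: Every window dissipates energy.* Let $I=\{m,\dots,m+T\}$ lie in the epoch. Assume that $H_m-H_{m+T+1}\le c_1\varepsilon^3$ for a small constant $c_1$. Since $\sqrt{\gamma T}=\gamma/\varepsilon\ge\log T$, the first bound in (7) gives
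$$D(I)\bigl(\sqrt{\gamma T}+\log T\bigr)\le Cc_1\varepsilon^2 .$$
The third bound in (7) then gives $|\Phi(x_k)-H_m|\le Cc_1\varepsilon^2+Cn^{-2}$ on $I$.

Take $\lambda=2-\mu_m=2\Phi(x_m)/E_*$. Then $\lambda\ge\ell/2$. We also have $\lambda\le4\gamma^2$: for $\gamma=1$ this follows from $\mu_m\ge-2$, and otherwise from $H_m\le\Delta_n$ and (12). For large $n$, Lemma 18 thus applies with $\delta\le Cc_1\varepsilon^2$.

Let $I_-$ and $I_+$ be the first and last $\lfloor T/4\rfloor+1$ indices of $I$. The mean entry of any matrix $X$ over $I_+\times I_-$ has modulus at most $4\|X\|/T$. If $c_1$ is small, claims 2 and 3 of Lemma 18 therefore produce $k\in I_+$ and $l\in I_-$ with $r^{k-l}R_{kl}\ge c\varepsilon/T$. As $k-l\ge T/2$,
$$R_{kl}\ge cn^{-2}\exp\Bigl(\frac{h\lambda T}{8\gamma}\Bigr)\ge cn^{q+3}.$$
This contradicts Lemma 15. Every such window thus dissipates more than $c_1\varepsilon^3$.

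*Step 2: Summing over windows.* The epoch contains at least $n/(4T)$ disjoint windows, so
$$H_n\ge c\,\frac{n\varepsilon^3}T=c\,\frac{n\varepsilon^5}\gamma\ge c\,\frac{n\,\ell^{5/2}}{\gamma(\log n)^{5/2}} .$$
Suppose $\ell=\frac13\max\{H_n,\Delta_n\}$. Since $n\Delta_n^{3/2}/\gamma=(\log n)^3$, the right side is at least $cH_n\sqrt{\log n}$. This is impossible for large $n$.

Otherwise (12) forces $H_n>\Delta_n$, so $\gamma=1$ and $\ell=1/\log n$. The right side is then at least $cn/(\log n)^5$, which contradicts $H_n\le H_0$. ∎

### 4.6 The lower bound

Since $P_{>n}x_n=0$, Lemma 9 covers every bounded range of $n$. We may therefore assume that $n$ is large.

*Step 1: Quiet blocks.* Consider an epoch $[m,2m)$ with $m\le n$ and $m$ above a large constant. With a large constant $C_3$, put
$$T_m=\lfloor\gamma_m/(C_3\Delta_m)\rfloor,\qquad\varepsilon_m=\sqrt{\gamma_m/T_m}.$$
The upper bound gives $|\mu_k-2|\le C\Delta_m\le C\varepsilon_m^2/C_3$ on this epoch. By (12), $\log T_m\le C\sqrt{C_3\gamma_mT_m}$.

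Choose first $C_3$ large and then $c_2$ small. Call an interval $I$ in the epoch *quiet* if it has at most $T_m+1$ indices and $D(I)\le c_2\varepsilon_m^3/\gamma_m$. For quiet $I$, Lemma 18 with $\lambda=0$ gives
$$
\bigl\|(e^{-(k-l)/T_m}R_{kl})_{k,l\in I}\bigr\|\le1-c\varepsilon_m\le1-\varepsilon,
\qquad\varepsilon:=c\sqrt{\Delta_n}.\tag{13}
$$
The same bound holds for every singleton, because there the matrix is zero.

Cut the epoch greedily into maximal quiet intervals, using a singleton whenever the next index alone is not quiet. By (7), $D([m,2m))\le C\Delta_m/\gamma_m$. The number of blocks in the epoch is therefore at most
$$C\Bigl(1+\frac m{T_m}+\frac{\Delta_m}{\varepsilon_m^3}\Bigr)\le C\Bigl(\frac m{\gamma_m}\Bigr)^{1/3}(\log m)^2 .$$
Treat the boundedly many early indices as singletons, and sum over the epochs. This partitions $\{0,\dots,n\}$ into at most $C(n/\gamma_n)^{1/3}(\log n)^2$ blocks.

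*Step 2: Gluing the blocks.* Define weights by $\omega_0=1$ and
$$
\frac{\omega_{k+1}}{\omega_k}=
\begin{cases}
e^{-1/T_m}&\text{inside a block of the epoch }[m,2m),\\
n^{-2}&\text{between two blocks.}
\end{cases}
$$
Each block lowers $\log\omega$ by at most $1+2\log n$. Hence
$$\log(1/\omega_n)\le C(n/\gamma_n)^{1/3}(\log n)^3.\tag{14}$$

For a matrix $X$ indexed by $\{0,\dots,n\}$, write $X^\omega=(\omega_kX_{kl}/\omega_l)$. Let $\bar Q,\bar M,\bar R$ be the block diagonal parts of $Q^\omega,M^\omega,R^\omega$. These matrices satisfy (8), and $\|\bar R\|\le1-\varepsilon$ by (13).

The matrix $Q$ has only two non-zero diagonals, and $M$ is diagonal up to the error in Lemma 15. Therefore
$$\|Q^\omega-\bar Q\|+\|M^\omega-\bar M\|\le Cn^{-2}.$$
By (12), this is much smaller than $\varepsilon^2$. Lemmas 16 and 15 now give $\|\tilde R^\omega\|\le1-\varepsilon/2$.

*Step 3: Bounding the height.* Put $S_j^2=\sum_{k\le n}\omega_k^2\|P_{>j}x_k\|^2$. By Lemma 15,
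$$P_{>j}x_k=\sum_l\tilde R_{kl}P_{>j}\eta_l\qquad(j\ge0).$$
A scalar matrix has the same norm when it acts on sequences in a Hilbert space. Since $\|\eta_l\|=1$, we get $S_0\le\sqrt{n+1}$. By (2), we also get $S_{j+1}\le(1-\varepsilon/2)S_j$. Hence
$$\|P_{>j}x_n\|\le\omega_n^{-1}\sqrt{n+1}\;e^{-\varepsilon j/2}.$$
By (14) and $\varepsilon=c(\gamma_n/n)^{1/3}\log n$, the right side is at most one for some $j\le C(n/\gamma_n)^{2/3}(\log n)^2$. Lemma 9 gives
$$\Phi(x_n)\ge\frac c{(\log n)^2}\Bigl(\frac{\gamma_n}n\Bigr)^{2/3}.$$
This completes the proof of Theorem 13. ∎

## 5 Discussion and Outlook

One assumption is structural.

**S1. The covariance.** In our models the shift $\mu$ of the Hessian is a function of the cost, by (5). This fails for general isotropic kernels. In mixed spin glasses, gradient flow is predicted to have different limits and exponents (Folena and Zamponi, 2023; Lang et al., 2026). We do not expect (1) to hold there in general.

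Three other restrictions may be removable.

**A1. Noise.** The noise provides the polynomial bounds in Lemma 15. We have not proved the theorem for $\sigma_n=0$.

**A2. Logarithms and constants.** We determine the exponents but no leading constants. The warm-up length is not explicit, and $h_0$ is not optimized.

**A3. Time horizon.** The exponent $b$ is small and decreases with $q$. The theorem does not describe the limit $n\to\infty$ at fixed $N$.

Two extensions seem particularly interesting.

**E1. Smaller friction.** Below critical damping, Lemma 14 no longer applies. We do not know whether the classical choice $\gamma_n=3/n$ attains the rate $1/n$.

**E2. Heavy ball momentum.** Nesterov's method damps stiff directions quickly, which underlies the remainder $O(t^{-2})$ in Lemma 17. For the heavy ball method the frozen response has an oscillating tail, so Lemma 18 would have to exploit cancellations.

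## Appendix A. Transfer to the space of trees

*Proof of Proposition 11.* Write $\mathbf f_N(x)=N^{-1/2}\langle J,\Psi(x)\rangle$. Here $\Psi$ is a feature map for $N$ times the covariance, and $J$ is an isonormal Gaussian process. Both $\|\Psi\|$ and $\|D\Psi\|$ are bounded on the domain, uniformly in $N$. In the spherical model we use the homogeneous extension to $\mathbb R^N$. Its full gradient is determined by the value and the tangential gradient.

The evaluations before time $k$ reveal $J$ on the space
$$\mathcal M_k=\operatorname{span}\{\Psi(X_l),\ \partial_u\Psi(X_l):l<k,\ u\in\mathbb R^N\}.$$
Condition on these evaluations and on the randomness of the algorithm. Then $X_k$ is fixed, and $J$ is isonormal on $\mathcal M_k^\perp$. This follows by induction from the independence of orthogonal Gaussian components.

*The new information.* Suppose $V_k\ni X_0,\dots,X_k$ and $\iota$ on $V_k$ have been constructed. For $x\in V_k$, $u\perp V_k$ and all $y$, differentiating the covariance gives
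$$\langle\partial_u\Psi(x),\Psi(y)\rangle=K(x,y)\langle u,y\rangle,\tag{15}$$
where $K$ is given by the same formula as on $\mathbb H$.

Now let $y,v\in V_k$ and $u'\perp V_k$. By (15) and its derivative in $y$, the vector $\partial_u\Psi(x)$ is orthogonal to $\Psi(y)$ and to $\partial_v\Psi(y)$. Moreover,
$$\langle\partial_u\Psi(x),\partial_{u'}\Psi(y)\rangle=K(x,y)\langle u,u'\rangle .$$
We may thus identify $\partial_u\Psi(X_l)$ isometrically with $\eta_l\otimes u$.

Let $\psi_k$ be the normalized component of $\eta_k$ orthogonal to $\eta_0,\dots,\eta_{k-1}$. Then $\mathcal M_{k+1}\ominus\mathcal M_k$ is the orthogonal sum of $\psi_k\otimes V_k^\perp$ and a space of dimension at most $\dim V_k+1$. The projection of $J$ to this sum is
$$\psi_k\otimes Y_k+Y_k',$$
where $Y_k$ is conditionally standard Gaussian in $V_k^\perp$, and $Y_k'$ is conditionally standard Gaussian in the second space.

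*The isometry.* Put $u_k=-Y_k/\|Y_k\|$, $V_k'=V_k+\mathbb Ru_k$ and $\iota u_k=\psi_k$. If $\eta_k$ has no new component, omit these terms and put $V_k'=V_k$. Extend $\iota$ to $V_{k+1}$ as prescribed in property 2. The $\psi_l$ are orthonormal and orthogonal to the atoms, so $\iota$ remains an isometry.

For $u\perp V_k'$ we have
$$\partial_u\mathbf f_N(X_k)=N^{-1/2}\sum_{l\le k}\langle\eta_k,\psi_l\rangle\langle Y_l,u\rangle=0 .$$
Hence $\nabla\mathbf f_N(X_k)\in V_k'$. Properties 1 and 2 follow.

*The error.* We have $\dim V_k\le2k+1\le3N^{1/10}$. Gaussian concentration and a union bound show that, with high probability,
$$\|Y_k'\|+\bigl|\|Y_k\|-\sqrt N\bigr|\le CN^{1/20}\qquad\text{for all }k .$$
Summing over the steps, the projection of $N^{-1/2}J$ to $\mathcal M_{k+1}$ is within $CN^{-7/20}$ of $-\sum_{l\le k}\psi_l\otimes u_l$. Paired with $\Psi$, this projection has the same value and gradient at $X_k$ as $\mathbf f_N$.

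For $y\in V_k'$, equation (15) gives
$$
\Bigl\langle\sum_{l\le k}\psi_l\otimes u_l,\Psi(y)\Bigr\rangle
=\sum_{l\le k}\langle\psi_l,\varphi(\iota y)\rangle\langle u_l,y\rangle
=\langle\iota y,\varphi(\iota y)\rangle=F(\iota y).
$$
So $\mathbf f_N$ and $-F\circ\iota$ have the same value and the same derivatives along $V_k'$ at $X_k$, up to $CN^{-7/20}$. Finally, $\nabla\mathbf f_N(X_k)\in V_k'$, and $G(x_k)\in\iota V_k'$ by (5). This proves property 3. ∎

## Appendix B. The frozen response

*Proof of Lemma 17.* Put $\Lambda=(1-\zeta)(1-\beta\zeta)$. Equation (11) reads $\Lambda\rho=h(1-\Lambda)(1-\rho)^2$. Its solution with $\rho(0)=0$ is
$$
\rho=\frac{1-\theta}{1+\theta},\qquad
\theta=\sqrt{1-\zeta}\;\chi(\zeta),\qquad
\chi=\frac{\sqrt{1-\beta\zeta}}{\sqrt{4h+(1-4h)\Lambda}},
$$
with principal square roots.

For $|\zeta|\le1$, $\zeta\ne1$ and $\beta\in[0,1]$, both factors of $\Lambda$ have positive real part. Hence $4h+(1-4h)\Lambda$ avoids $(-\infty,0]$ on the closed disc. By compactness, its inverse square root is bounded away from zero and has bounded derivatives. These bounds are uniform in $\beta$ and in step sizes from $[h/2,h]$.

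*The first estimate.* The argument of $4h+(1-4h)\Lambda$ lies between $0$ and $\arg\Lambda$. Therefore $|\arg\theta|\le|\arg\sqrt\Lambda|<\pi/2$ in the open disc, and $\rho$ is analytic there. Using $\cos^2\frac{s+t}2\ge\cos s\cos t$, we obtain for $|\zeta|=e^{-1/T}$
$$
\operatorname{Re}\theta\ge c\operatorname{Re}\sqrt\Lambda
\ge c\sqrt{\operatorname{Re}(1-\zeta)\operatorname{Re}(1-\beta\zeta)}
\ge c\sqrt{\gamma/T}.
$$
Since $\theta$ is bounded and $1-|\rho|^2=4\operatorname{Re}\theta/|1+\theta|^2$, the first estimate follows.

*The second estimate.* In the disc, $|1-\zeta|\le2|1-\beta\zeta|$. For $0\le j\le3$, the $j$-th derivatives of $\chi-\chi(1)$ and of $\theta$ are therefore bounded by $C|1-\zeta|^{1/2-j}$. Since $2\chi(1)=\sqrt{\gamma/h}$,
$$\rho=1-\sqrt{\gamma/h}\,\sqrt{1-\zeta}-2\sqrt{1-\zeta}\,\bigl(\chi-\chi(1)\bigr)+\frac{2\theta^2}{1+\theta}.$$
As $|1+\theta|\ge1$, the last two terms have third derivative bounded by $C|1-\zeta|^{-2}$. On the circle $|\zeta|=e^{-1/t}$, this bound has integral at most $Ct$. By Cauchy's formula, the $t$-th coefficient of these two terms is $O(t^{-2})$.

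The $t$-th coefficient of $-\sqrt{1-\zeta}$ is $t^{-3/2}/(2\sqrt\pi)+O(t^{-5/2})$, which gives the second estimate. ∎
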